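# Pair Equations and the Limits of Adaptation to Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study regression with errors $\sigma(X)\varepsilon$, where $\varepsilon$ is independent of $X$ and the scale function $\sigma$ is merely measurable. Bickel, Klaassen, Ritov and Wellner conjectured that adaptation to $\sigma$ requires neither a linear regression function, nor smoothness, nor normal errors. We settle this question by determining the smallest attainable asymptotic variance. The signs of two errors are exchangeable given their product, whatever the two scales and the law of $\varepsilon$. This gives infinitely many exact conditional equations. A generalized least squares estimator based on a sieve of these equations attains their full information, with no smoothness of $\sigma$ and no moments of $\varepsilon$. Conversely, no estimator does better outside a meagre set of parameter values. This holds when the error density is unknown and, under a condition on two Mellin transforms, when it is known. The conjecture is true for symmetric errors and false in general. Among analytic densities with regular tails, adaptation is possible if and only if the density is symmetric. The attainable efficiency can be arbitrarily small even when the tangent space calculation predicts no loss.

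*Key words:* adaptive estimation, asymptotic efficiency, Beurling's theorem, conditional equations, generalized least squares, heteroscedasticity, Mellin transform

## 1. Introduction

Suppose that $(x_i,y_i)$, $1\le i\le n$, are independent copies of $(X,Y)\in R^d\times R$, where
$$Y=\theta(X,\beta)+\sigma(X)\varepsilon. \tag{1}$$
Here $\theta$ is known up to $\beta\in R^p$, and $\varepsilon$ is independent of $X$ with density $g$. Write $\ell=-g'/g$, $I=E\ell^2(\varepsilon)$ and $D=\dot\theta(X,\beta)/\sigma(X)$, where $\dot\theta$ is the gradient in $\beta$. If $\sigma$ and $g$ are known, the information for $\beta$ is $I\,EDD^T$. An estimator that attains it without knowledge of $\sigma$ is called adaptive. Three facts form the background of this paper.

(*a*) For normal errors and linear $\theta$, generalized least squares is adaptive. Carroll (1982) proved this for smooth $\sigma$, and Robinson (1987) removed the smoothness.

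(*b*) For general $g$ and unknown $\sigma$, the tangent space calculation replaces $I$ by $I_1=\min_cE(\ell-c\ell_s)^2(\varepsilon)$, where $\ell_s(y)=y\ell(y)-1$ is the scale score. It predicts adaptation exactly when
$$E\,\varepsilon\ell^2(\varepsilon)=0. \tag{2}$$
Efficient estimation with smooth $\sigma$ is treated by Schick (1997).

(*c*) A restriction such as $E\varepsilon=0$ or $P(\varepsilon\le0)=\tau$ gives a conditional equation that holds for every $\sigma$. The bound of Chamberlain (1987) then replaces $I$ by $1/E\varepsilon^2$ or by $g(0)^2/\{\tau(1-\tau)\}$. Under regularity conditions it is attained by the sieve empirical likelihood and the extended generalized least squares of Zhang & Gijbels (2003). See also Kitamura *et al.* (2004) and Otsu (2008).

Zhang & Gijbels (2003) were motivated by a conjecture of Bickel *et al.* (1993, p. 112). As they report it, the conjecture says that Carroll's result survives without linearity, smoothness and normality. They expected it to survive also without a parametric likelihood, and offered (*c*) as a partial answer. The gap between (*b*) and (*c*) leaves the underlying question open. How well can $\beta$ be estimated in (1) when $\sigma$ has no smoothness and $g$ is unknown and possibly skewed?

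We show that the answer is governed by a new constant $I_*$, lying between the constants in (*c*) and (*b*). It is the information in a family of conditional equations that involve two observations at a time. Theorem 1 gives an estimator that attains the corresponding variance. Theorem 2 shows that this variance cannot be improved, so these *pair equations* contain all the usable information. Theorem 3 decides the conjecture. It is true if it is read as a statement about symmetric errors. It is false if it is read as saying that (2) suffices, even for scale functions with two known values.

We briefly review related work. Adaptation under symmetry goes back to Bickel (1982) and Manski (1984). Our estimator borrows the use of a growing number of equations from Newey (1988) and ridge regularization from Carrasco & Florens (2000). Ritov & Bickel (1990) showed that information bounds can be unattainable. Robins & Ritov (1997) argued for an asymptotic theory without smoothness, and our randomization of $\sigma$ on small cells follows these two papers. For known likelihoods, the link between mixtures and nuisance-free equations appears in Lindsay (1983) and Bonhomme (2012). Mackey *et al.* (2018) and Bonhomme *et al.* (2024) construct equations that are insensitive to a nuisance parameter up to a finite order, and Escanciano & Terschuur (2026) compute the variance cost of second-order insensitivity. Our equations are exactly unbiased although $g$ is unknown, and our lower bound applies to all estimators. To our knowledge, the pair equations, their completeness and the bound are new.

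Section 2 defines the equations and the estimator. Section 3 states the main results, section 4 gives examples, and section 5 discusses their scope. Conditions and proofs are in the appendices. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(g)$, $N$ for a standard normal variable and $\phi$ for its density.

## 2. Pair equations

### 2.1. Definition

Let $e_i=\sigma(x_i)\varepsilon_i$ be the errors. Exchanging $\varepsilon_1$ and $\varepsilon_2$ preserves the joint law and the product $e_1e_2$, but it exchanges the two signs. Hence, for every bounded measurable $\varphi$,
$$E\{(\operatorname{sgn}e_1-\operatorname{sgn}e_2)\,\varphi(e_1e_2)\mid x_1,x_2\}=0. \tag{3}$$
These are the pair equations. They hold for every $\sigma$ and every $g$. The same exchange can be made independently in disjoint pairs, so it also gives exact sign-flip tests for $\beta$ without any symmetry of $g$.

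To measure the information in (3), put
$$\psi_\varphi(y)=\int(\operatorname{sgn}y-\operatorname{sgn}v)\,\varphi(yv)\,g(v)\,dv .$$
Let $\mathcal S$ be the closure in $L_2(g)$ of the linear space of all $\psi_\varphi$. Let $\ell_*$ be the projection of $\ell$ on $\mathcal S$, and define
$$I_*=\|\ell_*\|^2=\sup_\varphi\{2\langle\psi_\varphi,\ell\rangle-\|\psi_\varphi\|^2\}. \tag{4}$$

**Proposition 1**
*Let $I<\infty$ and $\tau=P(\varepsilon\le0)$.*

(*i*) *$I_*>0$ if and only if $0<\tau<1$. In that case $I_*\ge g(0)^2/\{\tau(1-\tau)\}$.*

(*ii*) *If $E\varepsilon=0$ and $E\varepsilon^2<\infty$, the identity function belongs to $\mathcal S$ and $I_*\ge1/E\varepsilon^2$.*

(*iii*) *If $\ell_s\in L_2(g)$, then $\ell_s\perp\mathcal S$ and $I_*\le I_1$.*

(*iv*) *If $g(c_+y)=g(-c_-y)$ for all $y\ge0$ and some $c_\pm>0$, then $I_*=I$. If $g$ is symmetric, $\mathcal S$ consists of all odd functions in $L_2(g)$.*

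### 2.2. Quadratic criterion and estimator

Write $z=(x,e)$ for a predictor and a residual. The *pair kernels* are
$$f(z_1,z_2)=\tfrac12(\operatorname{sgn}e_1-\operatorname{sgn}e_2)\{\Phi(x_1,x_2,e_1e_2)-\Phi(x_2,x_1,e_1e_2)\},$$
where $\Phi$ is the indicator of a lower orthant with rational corner. Auxiliary information on $g$ enters through *single kernels* $f=\{G(z_1)+G(z_2)\}/2$. We consider four cases, in which $\Phi$ again runs through such indicators.

| Case | Knowledge of $g$ | $G(x,e)$ | $I_0$ |
|---|---|---|---|
| (K) | $g$ known | $\frac12\int(\operatorname{sgn}e-\operatorname{sgn}v)\Phi(x,ev)g(v)dv$ | $I_*$ |
| (S) | $g$ symmetric | $\operatorname{sgn}(e)\,\Phi(x,\lvert e\rvert)$ | $I_*=I$ |
| (Q) | $P(\varepsilon\le0)=\tau\in(0,1)$ known | $\{1(e\le0)-\tau\}\Phi(x)$ | $g(0)^2/\{\tau(1-\tau)\}$ |
| (U) | none | none | $0$ |

Enumerate the pair kernels and the relevant single kernels as $f_1,f_2,\dots$. Each is symmetric, is bounded by one, and has mean zero at the true $\beta$.

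Let $m=\lceil n^{1/9}\rceil$, $F=(f_1,\dots,f_m)^T$ and $z_i(\beta)=(x_i,y_i-\theta(x_i,\beta))$. Set
$$F_i(\beta)=\frac1{n-1}\sum_{j\ne i}F(z_i(\beta),z_j(\beta)),\qquad \bar F(\beta)=\frac1n\sum_{i=1}^nF_i(\beta).$$

*Step 1.* Let $\tilde\beta$ minimize $\sum_{k\le m}2^{-k}\bar F^{(k)}(\beta)^2$ over the points of $n^{-1/2}Z^p$ in the parameter set $B$. Here $\bar F^{(k)}$ is the $k$th coordinate of $\bar F$.

*Step 2.* Let $\hat W=(4/n)\sum_iF_i(\tilde\beta)F_i(\tilde\beta)^T$. Let $\hat\Gamma$ have $j$th column $n^{1/4}\{\bar F(\tilde\beta)-\bar F(\tilde\beta+n^{-1/4}\iota_j)\}$, where $\iota_j$ is the $j$th unit vector. Define
$$\hat A=(\hat W+m^{-1}\mathrm{Id})^{-1}\hat\Gamma,\qquad \hat J=\hat A^T\hat\Gamma,\qquad \hat\beta=\tilde\beta+\hat J^{-1}\hat A^T\bar F(\tilde\beta).$$
If $\hat J$ is singular, put $\hat\beta=\tilde\beta$.

Thus $\hat\beta$ minimizes a linearization of the generalized least squares criterion $\bar F^T(\hat W+m^{-1}\mathrm{Id})^{-1}\bar F$. Neither $\sigma$ nor $g$ is estimated.

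## 3. Asymptotic properties

The information matrix of this paper is
$$J=I_*\operatorname{var}(D)+I_0\,(ED)(ED)^T. \tag{5}$$
In cases (K) and (S) it equals $I_*EDD^T$.

Let $\mathcal S_0$ be $\mathcal S$ in cases (K) and (S), the span of $1(y\le0)-\tau$ in case (Q), and $\{0\}$ in case (U). Let $\ell_0$ be the projection of $\ell$ on $\mathcal S_0$, so that $I_0=\|\ell_0\|^2$. Then $J$ is the covariance matrix of
$$S_*=(D-ED)\,\ell_*(\varepsilon)+(ED)\,\ell_0(\varepsilon).$$

### 3.1. Attainment

**Theorem 1**
*Suppose that conditions* **(R1)**–**(R3)** *in appendix A hold and that $J$ is non-singular. Then, in each of the four cases, $\hat J\to J$ in probability and*
$$n^{1/2}(\hat\beta-\beta)=J^{-1}n^{-1/2}\sum_{i=1}^nS_*(x_i,\varepsilon_i)+o_p(1)\xrightarrow{\mathcal L}N(0,J^{-1}).$$

The conditions ask for differentiability in $\beta$, finite information and identification. They impose no continuity in $x$, no design density and no moment of $\varepsilon$.

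*Remark 1.* Apart from the calculation of $S_*$, the proof uses only (**R3**), the unbiasedness of the kernels and differentiability in quadratic mean. So it also covers conditionally symmetric errors whose whole density varies measurably with $x$. If their Fisher information $I(x)$ satisfies $Ew^2(X)I(X)<\infty$, with $w$ as in (**R1**), the estimator of case (S) attains the information $E\{I(X)\dot\theta\dot\theta^T\}$, because the score is odd in $e$. This is the limit approached in example 1 of Zhang & Gijbels (2003).

### 3.2. Optimality

Let $\omega=(\beta,\sigma,g)$ range over the completely metrizable space $\Omega$ defined in appendix A, and let $\Omega_+$ be the set where $J$ is non-singular. A set is *meagre* if it is a countable union of nowhere dense sets. By Baire's theorem, a meagre set contains no non-empty open set.

Fix a non-zero $c\in R^p$ and a bounded, continuous, even loss $L\ge0$ that is non-decreasing on $[0,\infty)$. For an arbitrary estimator sequence $T_n$, write
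$$R_n(\omega)=E_\omega L\{n^{1/2}c^T(T_n-\beta)\},\qquad R(J)=EL\{(c^TJ^{-1}c)^{1/2}N\}.$$
Theorem 1 says that $R_n(\omega)\to R(J(\omega))$ for $T_n=\hat\beta$.

Define the Mellin transforms of the two halves of $g$ by
$$M_\pm(z)=E\{|\varepsilon|^z1(\pm\varepsilon>0)\}.$$
The main part of condition (**M**) is that they have no common zero in a certain strip.

**Theorem 2**
*Suppose that* **(R1)** *and* **(X0)** *hold, and let $T_n$ be any estimator sequence.*

(*i*) *Let $\omega_o\in\Omega_+$ have an error density that satisfies* **(M)** *or $I_*=I$. Then, for every neighbourhood $\mathcal N$ of $\omega_o$,*
$$\liminf_n\sup_{\omega\in\mathcal N}R_n(\omega)\ge R(J(\omega_o)).$$

(*ii*) *The set $\Omega_+$ is open. In cases* (S), (Q) *and* (U),
$$\limsup_nR_n(\omega)\ge R(J(\omega))$$
*for all $\omega\in\Omega_+$ outside a meagre set. The same holds in case* (K) *if $g$ satisfies* **(M)** *or $I_*=I$.*

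Part (*ii*) concerns fixed distributions, as do the theorems of Carroll and Robinson. In particular, if $n^{1/2}(T_n-\beta)$ has a limit $N(0,V(\omega))$ at every $\omega$, then $V\ge J^{-1}$ outside a meagre set. To see this, take $L$ strictly increasing on $[0,\infty)$ and let $c$ run through the rational vectors.

### 3.3. The conjecture

Call $T_n$ *adaptive over* a class of scale functions if $n^{1/2}(T_n-\beta)$ has the limit $N(0,(I\,EDD^T)^{-1})$ for every $\beta\in B$ and every $\sigma$ in the class. The largest class considered, $\Sigma$, is defined in (**R2**).

**Theorem 3**
*Suppose that* **(R1)**, **(R4)** *and* **(X0)** *hold, and that $g$ is known with $I<\infty$.*

(*i*) *If $I_*=I$, then $\hat\beta$ is adaptive over $\Sigma$. For symmetric $g$, so is the estimator of case* (S), *which does not use $g$. Conversely, under* **(M)**, *an estimator adaptive over $\Sigma$ exists only if $I_*=I$.*

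(*ii*) *Let $g$ be positive, real analytic and monotone near $\pm\infty$, with all moments finite. Then an estimator adaptive over $\Sigma$ exists if and only if $g$ is symmetric about zero. If $g$ is not symmetric, there is a $t\in(0,1)$ with $E\ell(t\varepsilon)\ne0$. For any such $t$, no estimator is adaptive over the scale functions with values in $\{t,1\}$.*

(*iii*) *For every $\eta\in(0,1)$ there is a $g$ with $I_1=I$ such that every estimator sequence satisfies*
$$\limsup_nR_n(\omega)\ge R(\eta I\,EDD^T) \tag{6}$$
*outside a meagre set of $(\beta,\sigma)$. For the standard lognormal density,* (6) *holds for every $\eta\in(0,1)$.*

## 4. Examples

*Example 1 (Extreme value errors).* Let $\varepsilon=\log W-\kappa$, where $W$ is standard exponential and $\kappa=\Gamma'(2)$. This is a Weibull regression whose shape depends on $x$. Here $\ell(\varepsilon)=W-1$, $I=1$ and
$$E\varepsilon\ell^2(\varepsilon)=\Gamma'(3)-2\Gamma'(2)+\Gamma'(1)-\kappa=0.$$
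So (2) holds. However, $E\ell(t\varepsilon)=\mathrm e^{\kappa(1-t)}\Gamma(1+t)-1>0$ for all $t\in(0,1)$, by strict log-convexity of $\Gamma$. By theorem 3(*ii*), adaptation fails for two-valued scale functions, however close the two values are.

*Example 2 (Two-piece errors).* The split normal and asymmetric Laplace densities with mode zero satisfy proposition 1(*iv*). They are skewed and allow adaptation. Thus analyticity cannot be dropped from theorem 3(*ii*).

*Example 3 (Regression quantiles).* In case (Q), optimally weighted quantile regression has information $I_0EDD^T$ (Zhang & Gijbels, 2003, example 5). In model (1), $J$ exceeds this by $(I_*-I_0)\operatorname{var}(D)$.

We have $I_*>I_0$ for every positive, strictly log-concave $g$. Indeed, $\psi(y)=y^+/E\varepsilon^+-y^-/E\varepsilon^-$ belongs to $\mathcal S$ by the proof of proposition 1(*ii*). Both tails have strictly increasing hazard rates, so
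$$\langle\psi,\ell-\ell_0\rangle=\Big\{\frac{1-\tau}{E\varepsilon^+}-\frac{g(0)}{1-\tau}\Big\}+\Big\{\frac{\tau}{E\varepsilon^-}-\frac{g(0)}\tau\Big\}>0.$$
For standard normal errors and $\tau=1/2$ we get $I_0=2/\pi$ and $I_*=1$, although the estimator does not assume symmetry.

Condition (**M**) holds for every shifted normal density. The function $v(x)=\mathrm e^{x^2/4}\int_0^\infty y^z\phi(y+x)dy$ solves $v''=(x^2/4+z+1/2)v$ and decays at $+\infty$. If $v(x_0)=0$, then $\int_{x_0}^\infty\{|v'|^2+(x^2/4+z+1/2)|v|^2\}dx=0$. This is impossible when $\operatorname{Re}z>-1/2$.

*Example 4 (Gamma and lognormal errors).* For centred gamma errors with shape $\alpha>2$ and unit scale, $\ell(y)=\{y-\ell_s(y)\}/\alpha$. Proposition 1 gives $I_*=I_1=1/\alpha$, so the tangent space bound is attained without smoothness. Lognormal errors are at the other extreme. They have $I_1>0$, yet by theorem 3(*iii*) no estimator is $n^{1/2}$-consistent at every $(\beta,\sigma)$.

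## 5. Discussions

### 5.1. Why the pair equations are complete

A very rough scale function cannot be distinguished from a random scale. A random scale multiplies $M_+$ and $M_-$ by the same factor, and so leaves $M_+/M_-$ unchanged. The pair equations say that this ratio does not depend on $x$. Lemma 5 shows that, under (**M**), every perturbation that preserves the ratio can be imitated by a small random change of scale. A common zero of $M_+$ and $M_-$ would be a further invariant, which explains the form of (**M**).

### 5.2. Conclusions

Without smoothness of the scale function, the attainable information in (1) is (5). The coefficient of $\operatorname{var}(D)$ is the same whether or not $g$ is known. Linearity is inessential in Carroll's theorem, and normality can be replaced by symmetry. For skewed errors, smoothness can matter a great deal.

We have not determined the local bound at every density violating (**M**). We have also not used the additional information in a constraint $E\varepsilon=0$ when $g$ is unknown. The tuning constants in section 2.2 serve the asymptotic theory and are not a recommendation for small samples.

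## Appendix A. Technical conditions

**(R1)** $B\subset R^p$ is bounded and open. The function $\theta(x,\beta)$ is measurable in $x$ and continuously differentiable in $\beta\in R^p$. For a measurable $w\ge1$, we have $\|\dot\theta(x,\beta)\|\le w(x)$ on an open ball containing the closure $\bar B$.

**(R2)** $\sigma$ belongs to the class $\Sigma$ of positive measurable functions with $w/\sigma\in L_2(P_X)$. The density $g$ is absolutely continuous and $I<\infty$.

**(R3)** The true value is the only $\beta\in\bar B$ with $Ef_k(z_1(\beta),z_2(\beta))=0$ for all $k$.

**(R4)** $w\in L_2(P_X)$, and $E\dot\theta\dot\theta^T$ is non-singular on $B$. Distinct points of $\bar B$ give regression functions that are not $P_X$-almost everywhere equal.

**(X0)** The law $P_X$ of $X$ has no atoms.

**(M)** $g(0)>0$. For some $\delta\in(0,1]$, $E|\varepsilon|^\delta<\infty$ and $M_+,M_-$ have no common zero in $-1/2<\operatorname{Re}z<\delta/2$.

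*Remark 2.* The last sentence of (**R4**) implies (**R3**) in case (S), in case (Q) if $g(0)>0$, and in case (K) if $I_*>0$. Suppose that the single kernels have mean zero at some $\beta$. Given $X$, the residual is then respectively symmetric, has $\tau$-quantile zero, or gives mean zero to the strictly increasing $\psi_\varphi$ in the proof of proposition 1. None of these properties survives a non-zero shift of the true error.

The law $P_X$ is fixed throughout. Let $\mathcal G$ be the set of densities with $I<\infty$ allowed in the case under consideration, and let $\Omega=B\times\Sigma\times\mathcal G$. On $\Sigma$ we use the metric
$$\|w/\sigma-w/\sigma'\|_{L_2(P_X)}+E\min\{1,|\sigma-\sigma'|(X)\}.$$
On $\mathcal G$ we use the Sobolev $H^1$ distance between the square roots. Both metrics are complete. The law of $(X,Y)$ is continuous in $\omega$ in total variation, so each $R_n$ is continuous. The map $\omega\mapsto D\in L_2(P_X)$ is also continuous.

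## Appendix B. Proofs

For a function $f$ on $R$, write $f_\pm(u)=\mathrm e^uf(\pm\mathrm e^u)$. Thus $g_\pm$ are the densities of $\log|\varepsilon|$ on the events $\pm\varepsilon>0$. Multiplying $\varepsilon$ by an independent factor $\mathrm e^V$ convolves both with the law of $V$. Since $I<\infty$, $g$ is bounded and continuous and $g'$ is integrable.

**Lemma 1**
*A function $a\in L_2(g)$ is orthogonal to $\mathcal S$ if and only if $(ag)_+*g_-=(ag)_-*g_+$.*

*Proof.* Only pairs with opposite signs contribute to $\langle a,\psi_\varphi\rangle$, so
$$\langle a,\psi_\varphi\rangle=2\int\varphi(-\mathrm e^u)\{(ag)_+*g_--(ag)_-*g_+\}(u)\,du.\qquad\square$$

*Proof of proposition 1.* (*i*) If $\tau\in\{0,1\}$, then $\mathcal S=\{0\}$. Otherwise $\varphi(v)=|v|/(1+|v|)$ gives a bounded, continuous, strictly increasing $\psi_\varphi$, and $\langle\psi_\varphi,\ell\rangle=\int g\,d\psi_\varphi>0$. The choice $\varphi=1$ gives the centred sign function and hence the stated bound. It also shows that $\mathcal S_0\subset\mathcal S$ in case (Q).

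(*ii*) Take $\varphi(v)=\min(|v|,k)$ and let $k\to\infty$. When $E\varepsilon^2<\infty$, $\psi_\varphi$ converges in $L_2(g)$ to $2(y^+E\varepsilon^--y^-E\varepsilon^+)$. If $E\varepsilon=0$, this is a positive multiple of $y$. Finally, $E\varepsilon\ell(\varepsilon)=1$.

(*iii*) We have $(\ell_sg)_\pm=-(g_\pm)'$, so lemma 1 applies.

(*iv*) Put $g_o(y)=g(c_+y)$ for $y\ge0$, $q(u)=\mathrm e^ug_o(\mathrm e^u)$ and $\alpha^\pm(u)=a(\pm c_\pm\mathrm e^u)q(u)$. The condition of lemma 1 becomes $(\alpha^+-\alpha^-)*q=0$. The transform $\int\mathrm e^{zu}q(u)du$ is analytic in $-1<\operatorname{Re}z<0$, continuous up to the imaginary axis, and not identically zero. It therefore vanishes on no interval of that axis, and the condition reduces to $\alpha^+=\alpha^-$. So $\mathcal S^\perp$ consists of the functions with $a(c_+y)=a(-c_-y)$. For these,
$$\langle\ell,a\rangle=-\int_0^\infty g_o'(y)\{a(c_+y)-a(-c_-y)\}dy=0.$$
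Hence $\ell\in\mathcal S$. For symmetric $g$, $\mathcal S^\perp$ is the space of even functions. $\square$

Lemmas 2 and 3 prepare the proof of theorem 1. Let $\beta_o$ be the true value and $\Delta_h(x)=\theta(x,\beta_o+h)-\theta(x,\beta_o)$. Let $Q_h$ be the law of $z_1(\beta_o+h)$. Its density with respect to $P_X\otimes$ Lebesgue measure is
$$q_h(x,e)=\sigma(x)^{-1}g\{(e+\Delta_h(x))/\sigma(x)\}.$$
Put $S=D\ell(\varepsilon)$. Since $\sqrt g\in H^1$, (**R1**), (**R2**) and dominated convergence give
$$\|\sqrt{q_h}-\sqrt{q_0}+\tfrac12h^TS\sqrt{q_0}\|_2=o(\|h\|). \tag{7}$$
Let $s_h=2(\sqrt{q_h/q_0}-1)1(q_0>0)$. Then $s_h=-h^TS+o(\|h\|)$ in $L_2(Q_0)$, and
$$q_h=q_0+s_hq_0+(\sqrt{q_h}-\sqrt{q_0})^2.$$
For a bounded symmetric kernel $f$ with mean zero under $Q_0\otimes Q_0$, write $\dot f(z)=2\int f(z,z')dQ_0(z')$. The last identity yields, uniformly in $f$,
$$(Q_h\otimes Q_h)f=Q_0(\dot fs_h)+O(\|f\|_\infty\|h\|^2). \tag{8}$$

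**Lemma 2**
*Let $\mathcal H$ be the closed span of $\dot f_1,\dot f_2,\dots$ in $L_2(Q_0)$. The projection of $S$ on $\mathcal H$ is $S_*$.*

*Proof.* By the monotone class theorem, $\mathcal H$ is unchanged if $\Phi$ is allowed to be any bounded measurable function. We use the coordinates $(x,y)$ with $y=e/\sigma(x)$.

For a pair kernel, $\dot f=\psi_{\varphi_x}(y)$, where
$$\varphi_x(v)=E\{\Phi(x,X,\sigma(x)\sigma(X)v)-\Phi(X,x,\sigma(x)\sigma(X)v)\}.$$
As $E\varphi_X=0$, we have $\dot f\in L_2^0(P_X)\otimes\mathcal S$, where $L_2^0$ denotes the functions with mean zero. The choice $\Phi=\chi(x_1)\varphi[v/\{\sigma(x_1)\sigma(x_2)\}]$, with $\chi$ bounded, gives $\dot f=\{\chi(x)-E\chi\}\psi_\varphi(y)$. So the pair kernels span exactly $L_2^0(P_X)\otimes\mathcal S$.

For a single kernel, $\dot f=G$. The same rescaling shows that these span $L_2(P_X)\otimes\mathcal S_0$; in case (S) we use proposition 1(*iv*). Since $\mathcal S_0\subset\mathcal S$,
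$$\mathcal H=\{L_2^0(P_X)\otimes\mathcal S\}\oplus\{1\otimes\mathcal S_0\}.$$
The claim follows. $\square$

**Lemma 3**
*Under the conditions of theorem 1, $\tilde\beta-\beta_o=O_p(n^{-1/2})$.*

*Proof.* The means $\mu_k(\beta)=E\bar F^{(k)}(\beta)$ are continuous. By (8), their gradients at $\beta_o$ are $-Q_0(\dot f_kS)$. Finitely many of these span $R^p$, by lemma 2 and the non-singularity of $J$. Together with (**R3**) and compactness, this gives $k_o$ and $c_1>0$ with
$$\max_{k\le k_o}|\mu_k(\beta)|\ge2c_1\|\beta-\beta_o\|,\qquad\beta\in\bar B.$$
The inequality of Hoeffding (1963) for bounded U-statistics now gives
$$P\Big\{\max_{k\le k_o}|\bar F^{(k)}(\beta)|<c_1\|\beta-\beta_o\|\Big\}\le2\exp(-c_2n\|\beta-\beta_o\|^2).$$
The sum of these bounds over grid points with $\|\beta-\beta_o\|>Cn^{-1/2}$ tends to zero as $C\to\infty$, uniformly in $n$. Outside these events, the criterion exceeds $2^{-k_o}c_1^2C^2/n$ at all such points. At the grid point nearest to $\beta_o$, its expectation is $O(1/n)$ by (8). $\square$

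*Proof of theorem 1.* Since $\tilde\beta$ lies on a grid of mesh $n^{-1/2}$, lemma 3 allows us to replace it by a deterministic sequence $\beta_n=\beta_o+h_n$ with $h_n=O(n^{-1/2})$.

*Population weights.* Define $T:R^m\to L_2(Q_0)$ by $Tv=\sum_{k\le m}v_k\dot f_k$. Put $W=T^*T$ and $\Pi_n=T(W+m^{-1})^{-1}T^*$. Then $0\le\Pi_n\le1$, $\Pi_n$ vanishes on $\mathcal H^\perp$, and
$$Q_0\{u(1-\Pi_n)u\}=\min_v\{\|u-Tv\|^2+m^{-1}\|v\|^2\}\to0\qquad\text{for }u\in\mathcal H.$$
Hence $\Pi_n$ converges strongly to the projection on $\mathcal H$.

Let $S_n$ have coordinates $n^{1/4}(s_{h_n}-s_{h_n+n^{-1/4}\iota_j})$, so that $S_n\to S$ in $L_2(Q_0)$. Define the $m\times p$ matrices $\Gamma_n=T^*S_n^T$ and $A_n=(W+m^{-1})^{-1}\Gamma_n$, and the kernel $K_n=A_n^TF$. The operator $(W+m^{-1})^{-1}T^*$ has norm at most $m^{1/2}/2$. By this and lemma 2,
$$\|A_n\|=O(m^{1/2}),\qquad\|K_n\|_\infty=O(m),\qquad\dot K_n=\Pi_nS_n\to S_*\text{ in }L_2(Q_0). \tag{9}$$

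*Estimated weights.* The kernels are bounded by one, and $Q_{h_n}$ is within $O(n^{-1/2})$ of $Q_0$ in total variation. So the entries of $\hat W-W$ have root mean square $O(n^{-1/2})$, uniformly. By (8), those of $\hat\Gamma-\Gamma_n$ have root mean square $O(n^{-1/4})$. Therefore
$$\hat A-A_n=(\hat W+m^{-1})^{-1}\{\hat\Gamma-\Gamma_n-(\hat W-W)A_n\}=O_p(m^{3/2}n^{-1/4})=o_p(m^{-1/2}).$$
Both $\hat\Gamma$ and $n^{1/2}\bar F(\beta_n)$ have norm $O_p(m^{1/2})$. It follows that
$$\hat J=Q_0(\dot K_nS_n^T)+o_p(1)=J+o_p(1),\qquad n^{1/2}\hat A^T\bar F(\beta_n)=n^{1/2}A_n^T\bar F(\beta_n)+o_p(1).$$

*Linearization.* The statistic $A_n^T\bar F(\beta_n)$ is a U-statistic with kernel $K_n$. By (8) and (9), its mean is $-Jh_n+o(n^{-1/2})$. The degenerate part of its Hoeffding decomposition is $O_p(m/n)$. Its linear part is the centred average of $2\int K_n(z_i(\beta_n),z')dQ_{h_n}(z')$. This differs from $\dot K_n(z_i(\beta_n))$ by $O(mn^{-1/2})$, uniformly.

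Let $t_n(x,e)=(x,e-\Delta_{h_n}(x))$, so that $z_i(\beta_n)=t_n(z_i(\beta_o))$. Write
$$(\dot K_n\circ t_n)\sqrt{q_0}=(\dot K_n\sqrt{q_0})\circ t_n+(\dot K_n\circ t_n)(\sqrt{q_0}-\sqrt{q_0}\circ t_n).$$
Composition with $t_n$ is an isometry of $L_2(P_X\otimes\text{Lebesgue})$ and converges strongly to the identity. So the first term tends to $S_*\sqrt{q_0}$. The second has norm $O(mn^{-1/2})$, by (7). Thus $E\|\dot K_n(z_1(\beta_n))-S_*(x_1,\varepsilon_1)\|^2\to0$, and
$$n^{1/2}A_n^T\bar F(\beta_n)=n^{-1/2}\sum_iS_*(x_i,\varepsilon_i)-n^{1/2}Jh_n+o_p(1).$$
Substitution in the definition of $\hat\beta$ completes the proof. $\square$

Lemmas 4–7 give the lower bounds. Call a mean zero function $a\in L_2(g)$ *imitable* if there are random variables $V_k$, independent of $\varepsilon$, and bounded functions $u_k$ such that
$$E(\mathrm e^{-V_k}-1)^2\to0,\qquad E\big[a(\varepsilon)-E\{u_k(V_k)\mid\mathrm e^{V_k}\varepsilon\}\big]^2\to0 .$$
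Since $Eu_k(V_k)\to0$, we may centre $u_k$. Scalar multiples and $L_2(g)$ limits of imitable functions are imitable.

We also need the following fact. If $V_k\to0$ in probability and $f$ is square integrable, then
$$E\big[f(X,\varepsilon)-E\{f(X,\varepsilon)\mid X,\mathrm e^{V_k}\varepsilon\}\big]^2\to0. \tag{10}$$
To prove it, approximate $f$ by a bounded continuous $\tilde f$ and compare the conditional expectation with the predictor $\tilde f(X,\mathrm e^{V_k}\varepsilon)$.

**Lemma 4**
*Let $\mu$ be a finite signed measure with compact support and total mass zero. If $g_\pm*\mu=(ag)_\pm$ for some $a\in L_2(g)$, then $a$ is imitable, with $V_k$ taking values in $\{0\}\cup\operatorname{supp}\mu$.*

*Proof.* We may assume $\mu\ne0$. Let $V$ have law $\nu=(1-r)\delta_0+r|\mu|/\|\mu\|$, and let $u=d\mu/d\nu$, which is bounded. The density of $\mathrm e^V\varepsilon$ is $(1-r)g+r\bar g$ for a fixed density $\bar g$. Then
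$$E\{u(V)\mid\mathrm e^V\varepsilon=y\}=a_r(y),\qquad a_r=\frac{ag}{(1-r)g+r\bar g}.$$
Moreover
$$E\{a(\varepsilon)-a_r(\mathrm e^V\varepsilon)\}^2\le\int(a-a_r)^2g+2r\|a\|^2+2\int ra_r^2\,\bar g .$$
For $r\le1/2$, both integrands are bounded by a constant multiple of $a^2g$. They tend to zero almost everywhere as $r\to0$. $\square$

**Lemma 5**
*Under* **(M)**, *every mean zero $a\perp\mathcal S$ is imitable.*

*Proof. A weighted space.* Let $\rho(u)=\min(\mathrm e^u,\mathrm e^{-\delta u})$ and $\mathcal W=L_2(du/\rho)$. Write $\hat f(z)=\int\mathrm e^{zu}f(u)du$, so that $\hat g_\pm=M_\pm$. By Plancherel's theorem, the norm of $\mathcal W$ is equivalent to the $L_2$ norm of $\hat f$ on the two lines $\operatorname{Re}z=-1/2$ and $\operatorname{Re}z=\delta/2$. Call $k$ *moderate* if $\int|k(u)|(\mathrm e^{-u/2}+\mathrm e^{\delta u/2})du<\infty$. Convolution with a moderate function is bounded on $\mathcal W$, and $g_\pm$ are moderate.

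Fix $\eta\in(0,1)$ and let $\gamma$ be the $N(0,\eta)$ density. Let $\nu_o$ be the convolution of $\gamma$ with the mixture that gives weight $1-\eta$ to zero and weight $\eta$ to the exponential law with rate $\delta$. Let $V$ have density $\nu=\nu_o*\gamma$. Then $E(\mathrm e^{-V}-1)^2\to0$ as $\eta\to0$. With positive constants depending on $\eta$,
$$g_\pm*\nu_o\le C\rho,\qquad g_\pm*\nu\ge C^{-1}\rho. \tag{11}$$
The upper bound follows from $g_\pm(u)\le C\mathrm e^u$, $\int\mathrm e^{-v}\nu_o(v)dv<\infty$, $\nu_o(v)\le C\mathrm e^{-\delta v}$ and $E|\varepsilon|^\delta<\infty$. For the lower bound, $g(0)>0$ gives $g_\pm(u)\ge C^{-1}\mathrm e^u$ on a left half-line, while $\nu(v)\ge C^{-1}\mathrm e^{-\delta v}$ for $v\ge0$.

Put $f^\pm=(ag)_\pm*\nu_o$. By the Cauchy–Schwarz inequality and (11), $(f^\pm)^2\le C\rho\,\{(a^2g)_\pm*\nu_o\}$. Hence $f^\pm\in\mathcal W$. By lemma 1,
$$f^+*g_-=f^-*g_+. \tag{12}$$

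*No common inner factor.* The strip in (**M**) has centre $z_o=(\delta-1)/4$ and width $l=(1+\delta)/2$. The map $\zeta(z)=\tan\{\pi(z-z_o)/(2l)\}$ takes it conformally onto the unit disc, and is bounded and analytic on a wider strip. The functions $M_\pm$ are bounded, analytic and not identically zero on the concentric strip of width $l'=l+\delta/2$.

So $H_\pm=M_\pm\circ\zeta^{-1}$ are bounded on the disc and continue analytically across the circle, except possibly at $\pm i$. The measures of their singular inner factors are therefore carried by $\{\pm i\}$ (Garnett, 1981, ch. II).

An atom at $i$ would give $|M(z_o+iy)|\le C\exp(-c_1\mathrm e^{\pi y/l})$ as $y\to\infty$, where $M$ is $M_+$ or $M_-$. Map the strip of width $l'$ to the right half-plane by $\xi=\exp\{-i\pi(z-z_o)/l'\}$. We obtain a bounded analytic function that is $O\{\exp(-c_1\xi^{l'/l})\}$ along the positive axis. As $l'>l$, it vanishes identically by the Phragmén–Lindelöf principle, which is a contradiction. The same argument applies at $-i$. Since $H_+$ and $H_-$ have no common zero, they have no non-constant common inner factor.

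*Approximation.* Beurling's theorem (Garnett, 1981, ch. II) states that every non-zero closed shift-invariant subspace of the Hardy space $H^2$ is an inner function times $H^2$. Hence $H_+H^2+H_-H^2$ is dense in $H^2$. It also implies that the polynomial multiples of an outer function are dense in $H^2$.

Let $\lambda$ be the density on the circle of the image under $\zeta$ of the finite measure $(|\hat f^+|^2+|\hat f^-|^2)|\hat\gamma|^2|dz|$ on the two lines. Choose an outer $O\in H^2$ with $|O|^2=1+\lambda$. There are then polynomials $P_j^\pm$ with $O(H_+P_j^++H_-P_j^-)\to O$ in $H^2$. In particular,
$$\int|H_+P_j^++H_-P_j^--1|^2\lambda\to0. \tag{13}$$
Define $k_j^\pm$ by $\hat k_j^\pm=(P_j^\pm\circ\zeta)\hat\gamma$. Since $\hat\gamma(z)=\exp(\eta z^2/2)$, shifting the contour of inversion slightly beyond the two lines shows that $k_j^\pm$ are moderate. Set $\mu_j=f^+*k_j^++f^-*k_j^-\in\mathcal W$. By (12) and (13),
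$$g_\pm*\mu_j=f^\pm*(g_+*k_j^++g_-*k_j^-)\to f^\pm*\gamma=(ag)_\pm*\nu\qquad\text{in }\mathcal W .$$
Taking real parts and truncating, we may assume that $\mu_j$ is real, bounded and compactly supported. Then $u=\mu_j/\nu$ is bounded, and by (11)
$$E\big[E\{a(\varepsilon)-u(V)\mid\mathrm e^V\varepsilon\}\big]^2=\sum_\pm\int\frac{\{(ag)_\pm*\nu-g_\pm*\mu_j\}^2}{g_\pm*\nu}<\eta$$
for large $j$. Let $\eta\to0$ and use (10). $\square$

**Lemma 6**
*Assume* **(R1)** *and* **(X0)**. *Let $\omega_o=(\beta_o,\sigma_o,g)\in\Omega$, let $a$ be imitable, and let $A\subset R^d$ be a Borel set. In cases* (Q) *and* (U), *let $b\in L_2(g)$ be orthogonal to the constants and to $\mathcal S_0$. In the other cases let $b=0$. Suppose that*
$$\tilde S=D\{\ell(\varepsilon)-1_A(X)a(\varepsilon)\}-(ED)\,b(\varepsilon)$$
*has a non-singular covariance matrix $\tilde J$. Then $\liminf_n\sup_{\mathcal N}R_n\ge R(\tilde J)$ for every neighbourhood $\mathcal N$ of $\omega_o$. The supremum may be restricted to those $\sigma$ for which $\log(\sigma/\sigma_o)$ is zero off $A$ and lies in the support of some $V_k$ on $A$.*

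*Proof. An auxiliary model.* Let $\nu_k$ be the law of $V_k$, and let $u_k$ be centred. Choose simple functions $D_k\to D$ in $L_2(P_X)$. Choose smooth, compactly supported $b_k\to b$ satisfying the same finitely many linear constraints as $b$, with $b_k=0$ if $b=0$.

For small $h\in R^p$ consider the following model. Given $X=x\in A$, $V$ has law $\{1-h^TD_k(x)u_k\}d\nu_k$. Off $A$, $V=0$. Independently of $(X,V)$, $\varepsilon$ has density $g_h=g\{1-h^T(ED)b_k\}$, which belongs to $\mathcal G$. Finally,
$$Y=\theta(X,\beta_o+h)+\sigma_o(X)\mathrm e^V\varepsilon.$$
The density of $(X,V,Y)$ is a location family as in (7), multiplied by two factors of the form $1+O(\|h\|)$. It is differentiable in quadratic mean at $h=0$, with score
$$D\mathrm e^{-V}\ell(\varepsilon)-1_A(X)D_k(X)u_k(V)-(ED)b_k(\varepsilon).$$
Differentiability in quadratic mean passes to any statistic, and the new score is the conditional expectation of the old one (Le Cam & Yang, 1988). So the score of $(X,Y)$ is the conditional expectation of the last display given $(X,\mathrm e^V\varepsilon)$. By imitability and (10), its $L_2$ distance from $\tilde S$ tends to zero as $k\to\infty$. The information matrices $J_k$ therefore converge to $\tilde J$.

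Fix $\eta>0$ and a large $k$. The local asymptotic minimax theorem (van der Vaart, 1998, th. 8.11) gives a finite set $H\subset R^p$ such that, in the auxiliary model,
$$\liminf_n\max_{h\in n^{-1/2}H}E_hL\{n^{1/2}c^T(T_n-\beta_o-h)\}\ge R(J_k)-\eta\ge R(\tilde J)-2\eta. \tag{14}$$

*Return to model* (1). Fix a large $n$ and $h\in n^{-1/2}H$. By (**X0**), $R^d$ has a finite partition into cells of probability at most $n^{-3}$ on which $D_k$ and $1_A$ are constant. Draw one value of $V$ for each cell, independently, from the law prescribed above, and put $\sigma=\sigma_o\mathrm e^V$. This defines a random point $\omega=(\beta_o+h,\sigma,g_h)$ of $\Omega$.

With probability at least $1-1/n$, the $x_i$ fall in distinct cells. Given such $x_i$, the law of the responses, averaged over $\omega$, is exactly their law in the auxiliary model. Furthermore,
$$E\|w/\sigma-w/\sigma_o\|^2\le2E(\mathrm e^{-V_k}-1)^2\,\|w/\sigma_o\|^2.$$
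The second term of the metric on $\Sigma$ has expectation at most $2E\min\{1,\sigma_o(X)|\mathrm e^{V_k}-1|\}$. Both bounds tend to zero as $k\to\infty$. So $P(\omega\notin\mathcal N)\le\eta$ if $k$ was chosen large enough and $n$ is large. Each expectation in (14) is then at most $\sup_{\mathcal N}R_n+(\eta+1/n)\sup L$. Let $n\to\infty$ and then $\eta\to0$. $\square$

**Lemma 7**
*Let $R_n$ be continuous and $R^*$ upper semicontinuous on a metric space. Suppose that $\liminf_n\sup_{\mathcal N}R_n\ge R^*(\omega_o)$ for every $\omega_o$ in a dense set and every neighbourhood $\mathcal N$ of $\omega_o$. Then $\limsup_nR_n\ge R^*$ outside a meagre set.*

*Proof.* The exceptional set is covered by the closed sets
$$C_{jk}=\{R_n\le R^*-1/k\text{ for all }n\ge j\}.$$
Suppose that the interior of $C_{jk}$ is non-empty, and take a point $\omega_o$ of the dense set in it. On a neighbourhood of $\omega_o$ we have $R_n\le R^*(\omega_o)-1/(2k)$ for all $n\ge j$. This contradicts the hypothesis. $\square$

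*Proof of theorem 2.* (*i*) The function $a=\ell-\ell_*$ has mean zero and is orthogonal to $\mathcal S$. It is imitable by lemma 5 under (**M**), and it is zero if $I_*=I$. Apply lemma 6 with $A=R^d$ and $b=\ell_*-\ell_0$. Then $\tilde S=S_*$ and $\tilde J=J$.

(*ii*) Convergence in $\mathcal G$ implies $L_1$ convergence of $g$ and $g'$. So each term of the supremum in (4) is continuous in $g$, as is $g(0)$. Hence $I_*$ and $I_0$ are lower semicontinuous, and $\omega_j\to\omega$ implies $J(\omega_j)\ge J(\omega)-o(1)$. Thus $\Omega_+$ is open and $R(J(\omega))$ is upper semicontinuous on it.

In cases (K) and (S), part (*i*) applies at every point, and lemma 7 finishes the proof. In cases (Q) and (U), it remains to show that (**M**) holds on a dense subset of $\mathcal G$.

Truncate and mollify $\sqrt g$, add a small multiple of $(1+y^2)^{-1/2}$, and square. Restore the mass constraints by a factor $1+b$, with $b$ small, smooth and compactly supported. This shows that smooth positive densities with Cauchy tails are dense in $\mathcal G$.

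For such a density take $\delta=1/2$, and replace $g_+(u)$ by $g_+(u)+t\,u\phi(u)$. For small $t$ this gives a nearby element of $\mathcal G$. It leaves $M_-$ unchanged and adds $tz\exp(z^2/2)$ to $M_+$. The function $M_-$ has at most countably many zeros in the strip, and zero is not one of them. So (**M**) holds for all but countably many small $t$. $\square$

*Proof of theorem 3.* (*i*) Sufficiency follows from theorem 1, remark 2 and proposition 1(*iv*). Under (**M**) we have $I_*>0$, and necessity follows from theorem 2(*ii*).

(*ii*) Sufficiency is contained in (*i*). For the converse, positivity and tail monotonicity give $g(y/t)\le Cg(y)$ for all $y$ and all $t\in(0,1)$. Hence $E\ell^2(t\varepsilon)\le CI/t$. By the Cauchy–Schwarz inequality and the moment assumption, $E\{|\ell(t\varepsilon)|1(|t\varepsilon|>1)\}=O(t^k)$ for every $k$. Taylor's formula on $[-1,1]$ then gives, as $t\to0$,
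$$E\ell(t\varepsilon)=\sum_{j\le k}\ell^{(j)}(0)\,E\varepsilon^j\,t^j/j!+O(t^{k+1}).$$
If the left side vanished on $(0,1)$, we would have $\ell^{(j)}(0)=0$ for all even $j$. By analyticity, $\ell$ would be odd and $g$ symmetric.

Now fix $t$ with $E\ell(t\varepsilon)\ne0$. Lemma 4, with $\mu=\kappa(\delta_{\log t}-\delta_0)$, shows that
$$a(y)=\kappa\Big\{\frac{g(y/t)}{t\,g(y)}-1\Big\}$$
is imitable with $V_k\in\{0,\log t\}$. Since $\langle\ell,a\rangle=\kappa E\ell(t\varepsilon)$, we can choose $\kappa$ so that $0<\|\ell-a\|^2<I$.

The scale functions with values in $\{t,1\}$ form a closed set $\Sigma_t\subset\Sigma$. At each point of $B\times\Sigma_t$, apply lemma 6 with $A=\{\sigma_o=1\}$ and $b=0$. The scale functions used there stay in $\Sigma_t$, and
$$\tilde J=I\,EDD^T-(I-\|\ell-a\|^2)\,E\{DD^T1_A(X)\}.$$
This matrix is non-singular and continuous on $B\times\Sigma_t$. By lemma 7, $\limsup_nR_n\ge R(\tilde J)$ outside a meagre subset of that space. The matrix $I\,EDD^T-\tilde J$ is positive definite on an open set that contains the points with $\sigma\equiv1$. Taking $L$ strictly increasing on $[0,\infty)$, Baire's theorem gives a point at which $T_n$ is not adaptive.

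(*iii*) It suffices to find an imitable $a$ with $\|\ell-a\|^2\le\eta I$. A multiple of $a$ then gives equality, and lemmas 6 and 7, with $A=R^d$ and $b=0$, give (6).

For the lognormal density, $g_+=\phi$, $g_-=0$ and
$$(\ell g)_+(u)=\mathrm e^{-u}(1+u)\phi(u)=-\mathrm e^{1/2}\phi'(u+1).$$
Let $\chi$ be a smooth probability density supported near zero, and let $\mu$ have density $-\mathrm e^{1/2}\chi'(u+1)$. Then $\phi*\mu=\chi*(\ell g)_+$. This tends to $(\ell g)_+$ in $L_2(du/\phi)$ as the support of $\chi$ shrinks. By lemma 4, the claim for the lognormal density follows.

Let $I_L$ be the lognormal information, and fix such a $\mu$ with squared approximation error below $\eta I_L/4$. For small $r,s>0$ and a real $v$, define a new density by
$$g_+=(1-2r)\phi,\qquad g_-(u)=r\,q_s(u-v),\qquad q_s(u)=\phi(u)+s^{-1}\phi(u/s).$$
Its location and scale informations are finite. For $j=0,1$,
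$$E\{|\varepsilon|^j\ell^2(\varepsilon)1(\varepsilon<0)\}=r\,\mathrm e^{-(2-j)v}C_j(s),\qquad C_j(s)=\int\mathrm e^{-(2-j)u}\frac{(q_s'-q_s)^2}{q_s}du .$$
Both $C_j(s)$ are of exact order $s^{-2}$ as $s\to0$. The upper bound follows by treating the two components of $q_s$ separately and using convexity. The lower bound follows by integrating over $[s,2s]$.

Choose $v=v(r,s)$ so that the expression with $j=1$ equals $E\{\varepsilon\ell^2(\varepsilon)1(\varepsilon>0)\}$. Then (2) holds, so $I_1=I$. For fixed $r$ and $s\to0$, we have $v\to\infty$ and
$$E\{\ell^2(\varepsilon)1(\varepsilon<0)\}=O(\mathrm e^{-v})\to0.$$
Define $a$ by $(ag)_\pm=g_\pm*\mu$. Since $\mu$ has a bounded, compactly supported density,
$$E\{a^2(\varepsilon)1(\varepsilon<0)\}\le r\int(q_s*\mu)^2/\phi\le Cr,$$
uniformly in $s\le1$. So $a$ is imitable by lemma 4, and
$$\|\ell-a\|^2\le\eta I_L/4+2Cr+o(1),\qquad I\ge(1-2r)I_L.$$
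Taking first $r$ and then $s$ small gives $\|\ell-a\|^2\le\eta I$. $\square$
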